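# THE COST OF OMITTING THE CORRECTION STEP IN INEXACT PROXIMAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hybrid proximal algorithms accept subproblem solutions with a fixed relative error $\sigma<1$ and then correct them by a projection step. We determine what is lost when the correction is omitted, for a closed convex function on $R^n$, $n\ge2$, that attains its minimum. Put $\alpha=1-\sigma^2$. The length of the path of iterates is at most $(C/\alpha)^{2^{n-1}}$ times its diameter, where $C$ is an absolute constant. The length, and the distance to the solution set, are at most $\exp((C/\alpha)^{2^{n-2}})$ times the initial distance. The same factor bounds the constant in the $O(1/k)$ estimate for function values. For $\alpha\le1/484$, polyhedral examples give lower bounds of the same form, so both exponents are exact. For every fixed $\sigma\in(0,1)$, the two worst cases are respectively doubly and triply exponential in $n$. The upper bounds follow from two inequalities, with optimal exponents, that hold for arbitrary polygonal lines. The results extend to variable metric proximal methods with uniformly bounded and uniformly positive definite metrics.

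**Key words.** Proximal point algorithm, relative error, convex minimization, path length, self-contracted curve, worst-case analysis.

## 1 Introduction and Motivation

This paper concerns the problem

$$\text{minimize } f(x),\quad x\in R^n, \tag{1}$$

where $f$ is proper, closed and convex, with a nonempty solution set $X^*$ and optimal value $f^*$. Given $x^k$ and $c_k>0$, the proximal point method [17] moves to the point $y$ determined by

$$v\in\partial f(y),\qquad c_kv+y-x^k=0. \tag{2}$$

The distance to $X^*$ never increases along these iterates. Moreover, $f(x^N)-f^*\le \mathrm{dist}(x^0,X^*)^2/(2\sum_{k<N}c_k)$; see [9].

In practice (2) is solved approximately. A convenient stopping rule is

$$\|c_kv+y-x^k\|\le\sigma\|y-x^k\|, \tag{3}$$

with a fixed $\sigma<1$. Solodov and Svaiter [18, 19, 20] developed a theory of such rules for maximal monotone operators. Their unified framework [20] uses the weaker test (5) below. It does not take $y$ as the next iterate. Instead, $x^k$ is projected, possibly with relaxation, onto a halfspace built from $y$ and $v$. This correction restores the monotonicity of the distance to the solutions.

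We ask how much the correction is worth. It can be omitted if the tolerances in (3) are square summable [11]. With a fixed tolerance, the uncorrected iteration can diverge for a monotone operator in the plane [19], and for a subdifferential in a Hilbert space [8].

For problem (1), the uncorrected iteration is a descent method [12]. Bounded sequences satisfying standard descent conditions have finite length under the Kurdyka–Łojasiewicz inequality [2]. However, that inequality can fail for convex functions in the plane [4], and the estimates it gives depend on $f$. For the related gradient method with relative errors, the worst-case analysis in [22] bounds gradient norms in terms of the initial function gap. It does not bound the movement of the iterates.

Length estimates independent of $f$ are known for exact methods. These generate self-contracted curves, along which the distance to each later point is nonincreasing [3, 6]. The mean width argument of Manselli and Pucci [14] bounds the length of an exact proximal path by $2^{O(n\log n)}$ times its diameter; see also [10]. Finite length is also known for bounded self-contracted curves in any finite-dimensional normed space [21], and under a relaxation of self-contractedness with parameter below $1/n$ [7]. These results do not cover an arbitrary tolerance $\sigma<1$.

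Our goal is to find the worst case of the uncorrected method as a function of $n$ and $\sigma$. Let $\alpha=1-\sigma^2$, with $\sigma$ as in (5). For $n\ge2$ and $\alpha\le1/484$, we show that the largest factor $D_n$ by which the distance to $X^*$ can grow satisfies

$$\left(\frac1{484\,\alpha}\right)^{2^{n-2}}\le\ \ln D_n\ \le\left(\frac{5\cdot10^4}{\alpha}\right)^{2^{n-2}}.$$

The upper bound holds for every $\sigma<1$. The same estimates hold for the total length and for the best constant in the function value bound. For each fixed $\sigma\in(0,1)$, however small, these quantities are triply exponential in $n$. With the correction, the factor $D_n$ is one.

The main tool involves no function and no algorithm. For *any* points $x^0,\dots,x^N\in R^n$, forming a polygonal line of length $L$ and diameter $R$, we prove that

$$\sum_{k<N}\mathrm{dist}\big(x^k,\mathrm{conv}\{x^{k+1},\dots,x^N\}\big)\le(16\pi)^2\,L^{1-2^{1-n}}R^{\,2^{1-n}}, \tag{4}$$

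and that the exponent is optimal for each $n\ge2$. As in [14], we follow the support function of the remaining points. Rather than average it over all directions, we cut the set of directions by one random hyperplane at a time. Each cut after the first squares the relevant ratio, up to a constant. Our examples reverse this process, one dimension at a time.

## 2 The uncorrected framework

We use the approximation criterion of [20], with the $\varepsilon$-subdifferential as the enlargement of $\partial f$.

**Definition 1** *Let $x\in R^n$, $c>0$ and $\sigma\in[0,1)$. A triple $(y,v,\varepsilon)$ with $\varepsilon\ge0$ is acceptable at $(x,c)$ if*

$$v\in\partial_\varepsilon f(y),\qquad \|cv+y-x\|^2+2c\varepsilon\le\sigma^2\left(\|cv\|^2+\|y-x\|^2\right). \tag{5}$$

**Algorithm 2.1** *Fix $x^0\in R^n$ and $\sigma\in[0,1)$. For $k=0,1,\dots$:*

1. *Select $c_k>0$ and a triple $(y^k,v^k,\varepsilon_k)$ acceptable at $(x^k,c_k)$.*
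2. *Set $x^{k+1}:=y^k$.*

The larger enlargement $T^\varepsilon$ of $T=\partial f$ allowed in [20] cannot be used here for all $\sigma$. For $f(x)=x^2/2$, $c=2$ and $\sigma^2=1/2$, it admits $(y,v,\varepsilon)=(-x,x,x^2)$, and the iterates cycle.

Throughout, we write

$$\alpha:=1-\sigma^2,\qquad \ell_k:=\|x^{k+1}-x^k\|,\qquad d_0:=\mathrm{dist}(x^0,X^*),\qquad C:=5\cdot10^4 .$$

**Lemma 2** *Let $\Delta_k:=\langle v^k,x^k-x^{k+1}\rangle-\varepsilon_k$. Then*

$$\Delta_k\ge\frac{\alpha}{2c_k}\left(\|c_kv^k\|^2+\ell_k^2\right)\ge\alpha\|v^k\|\ell_k, \tag{6}$$

$$f(x^{k+1})+\Delta_k\le f(w)+\langle v^k,x^k-w\rangle\quad\text{for all } w\in R^n. \tag{7}$$

*In particular, $\{f(x^k)\}$ is nonincreasing and*

$$\mathrm{dist}\big(x^k,\{w\mid f(w)\le f(x^{k+1})\}\big)\ge\alpha\ell_k. \tag{8}$$

**Proof.** As in [20, Lemma 2], expanding the square shows that the inequality in (5) is equivalent to the first inequality in (6). Relation (7) restates $v^k\in\partial_{\varepsilon_k}f(x^{k+1})$, and $w=x^k$ gives descent. If $f(w)\le f(x^{k+1})$, then (6) and (7) give $\alpha\|v^k\|\ell_k\le\|v^k\|\|x^k-w\|$. This proves (8) when $v^k\ne0$. If $v^k=0$, then (6) forces $\ell_k=0$. ∎

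We measure the worst case by four quantities:

$$\Lambda_n:=\sup\frac{\sum_{k<N}\ell_k}{\mathrm{diam}\{x^0,\dots,x^N\}},\qquad D_n:=\sup\frac{\mathrm{dist}(x^N,X^*)}{d_0},$$

$$E_n:=\sup\frac{\sum_{k<N}\ell_k}{d_0},\qquad K_n:=\sup\frac{(f(x^N)-f^*)\sum_{k<N}c_k}{d_0^2}.$$

The tolerance $\sigma$ is fixed. Each supremum is over all problems (1) in $R^n$, all runs of Algorithm 2.1, and all $N\ge1$ for which the denominator is nonzero.

**Theorem 3** *Let $n\ge2$, and let $Z_n$ be any of $D_n$, $E_n$, $K_n$.*

1. *For every $\sigma\in[0,1)$,*
$$\Lambda_n\le(C/\alpha)^{2^{n-1}},\qquad \ln Z_n\le(C/\alpha)^{2^{n-2}}.$$

2. *If $\alpha\le1/484$, then*
$$\Lambda_n\ge(484\,\alpha)^{-2^{n-1}},\qquad \ln Z_n\ge(484\,\alpha)^{-2^{n-2}}.$$

3. *If $\sigma\in(0,1)$, $n_0:=100\,(10+\lceil\log_2(1/\sigma)\rceil)$ and $n\ge n_0+2$, then*
$$\Lambda_n\ge2^{2^{n-n_0-1}},\qquad \ln Z_n\ge2^{2^{n-n_0-2}}.$$

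*The lower bounds hold already for finite polyhedral functions with a unique minimizer, and for runs with $c_k=1$ and $\varepsilon_k=0$.*

Thus, for each fixed $\sigma\in(0,1)$,

$$\log_2\log_2\Lambda_n=n+O(1),\qquad \log_2\log_2\ln Z_n=n+O(1).$$

Item 1 also shows that every run converges, and that the limit solves (1) if $\sum c_k=\infty$. We have not optimized the numerical constants.

## 3 Convergence analysis

Until the end of Corollary 9, $x^0,\dots,x^N$ are arbitrary points of $R^n$. We keep the notation $\ell_k$ and set

$$\gamma_k:=\mathrm{dist}\big(x^k,\mathrm{conv}\{x^{k+1},\dots,x^N\}\big),\qquad L:=\sum_{k<N}\ell_k,$$

$$R:=\max_k\|x^k-x^N\|,\qquad S_k:=\|x^0-x^N\|+\sum_{i<k}\ell_i .$$

**Theorem 4** *It holds that*

$$\sum_{k<N}\gamma_k\le(16\pi)^2L^{1-2^{1-n}}R^{\,2^{1-n}}. \tag{9}$$

*If $n\ge2$ and $x^0\ne x^N$, then also*

$$\sum_{k<N}\frac{\gamma_k}{S_k}\le1536\,\pi^2\left(3\ln\frac{S_N}{S_0}\right)^{1-2^{2-n}}. \tag{10}$$

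For the proof, translate the points so that $x^N=0$. Let $B$ be the closed unit ball, write $t^+=\max\{t,0\}$, and define

$$h_k(u):=\max_{k\le i\le N}\langle u,x^i\rangle,\qquad \psi_k(u):=h_k(u)-h_{k+1}(u)=\big(\langle u,x^k\rangle-h_{k+1}(u)\big)^+ .$$

The functions $h_k$ are convex, and $h_0\ge h_1\ge\dots\ge h_N=0$. For a compact convex set $Q\subseteq B$ and positive weights $w_k$, to be chosen later, let

$$\gamma_k(Q):=\max_{u\in Q}\psi_k(u),\qquad \Gamma(Q):=\sum_{k<N}w_k\gamma_k(Q),$$

with $\gamma_k(\emptyset)=0$. By the dual formula for the distance to a convex set,

$$\gamma_k(Q)\le\gamma_k(B)=\gamma_k\le\min\{\ell_k,\|x^k\|\}. \tag{11}$$

A single function $\psi_k$ may be large only on a tiny set. The first lemma shows that the total height of such narrow peaks is controlled by the length of the line.

Fix $Q$ and $0<\delta\le\mathrm{diam}\,Q$. For a continuous convex function $g$ on $Q$, define

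$$m_\delta(g):=\min_{u,u'\in Q,\ \|u-u'\|\ge\delta}\max\{g(u),g(u')\},\qquad W(g):=m_\delta(g)-\min_Qg\ \ge0 .$$

**Lemma 5** *There are numbers $e_k\ge0$ with the following properties. If $e_k>0$, then $\psi_k\ge e_k$ on some segment of length $\delta$ in $Q$. Moreover, for $0\le a<b\le N$,*

$$\sum_{k=a}^{b-1}\big(\gamma_k(Q)-e_k\big)\le W(h_b)+\delta\Big(\|x^{b-1}\|+\sum_{k=a}^{b-2}\ell_k\Big). \tag{12}$$

**Proof.** We first show that, for every $p\in R^n$,

$$W(g+\langle p,\cdot\rangle)\le W(g)+\delta\|p\|. \tag{13}$$

Let $\bar u$ minimize $g+\langle p,\cdot\rangle$ on $Q$. The compact convex set $\{u\in Q\mid g(u)\le g(\bar u)+W(g)\}$ contains $\bar u$ and has diameter at least $\delta$. Shrink it about $\bar u$ to a subset of diameter exactly $\delta$. Every point of this subset is within $\delta$ of $\bar u$. On it, therefore, $g+\langle p,\cdot\rangle$ exceeds its minimum by at most $W(g)+\delta\|p\|$. This proves (13).

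Now let $g_k:=h_{k+1}-\langle x^k,\cdot\rangle$, so that $\psi_k=(-g_k)^+$. Put $e_k:=(-m_\delta(g_k))^+$. The segment property follows from the convexity of $g_k$.

We have $\gamma_k(Q)=(-\min_Qg_k)^+$ and $W(g_k^+)=m_\delta(g_k)^+-(\min_Qg_k)^+$. The identity $t=t^+-(-t)^+$ therefore gives

$$\gamma_k(Q)-e_k=W(g_k)-W(g_k^+). \tag{14}$$

Since $g_{k+1}^+=h_{k+1}-\langle x^{k+1},\cdot\rangle$, relation (13) yields

$$W(g_k)\le W(g_{k+1}^+)+\delta\ell_k\quad(k\le b-2),\qquad W(g_{b-1})\le W(h_b)+\delta\|x^{b-1}\|.$$

Summing (14) and using $W(g_a^+)\ge0$ proves (12). ∎

A segment, unlike a point, is met by a random hyperplane with positive probability. This lets us lower the dimension of $Q$.

**Lemma 6** *Let $d:=\mathrm{diam}\,Q>0$ and $\lambda\in(0,1]$. Let $e_k\ge0$, and suppose that $\psi_k\ge e_k$ on a segment of length $\lambda d$ in $Q$ whenever $e_k>0$. Then there is a compact convex set $Q'\subset Q$ of smaller dimension such that*

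$$\Gamma(Q')\ge\frac{\lambda}{2\pi}\sum_{k<N}w_ke_k .$$

**Proof.** Fix $q\in Q$ and put $\tilde u:=(u-q,d)\in R^{n+1}$ for $u\in Q$. For a standard Gaussian vector $\xi\in R^{n+1}$, let $Q':=\{u\in Q\mid\langle\xi,\tilde u\rangle=0\}$. Almost surely $\langle\xi,\tilde q\rangle\neq0$, and then $Q'$ has smaller dimension than $Q$.

Let $u,u'\in Q$ be at distance $\lambda d$. The parallelogram spanned by $\tilde u$ and $\tilde u'$ has area at least $\lambda d^2$, and both vectors have norm at most $\sqrt2\,d$. The angle between them is thus at least $\lambda/2$. The probability that $\xi^\perp$ separates two vectors is their angle divided by $\pi$. Hence $Q'$ meets $[u,u']$ with probability at least $\lambda/(2\pi)$.

The sum of $w_ke_k$ over the segments met by $Q'$ is at most $\Gamma(Q')$. Its expectation is at least $\frac\lambda{2\pi}\sum w_ke_k$, and the assertion follows. ∎

The first cut costs only a constant factor. If $\gamma_k>0$, then $\psi_k$ attains its maximum over $B$ at a unit vector $u$, and $\psi_k\ge\gamma_k/2$ on $[u/2,u]$ by homogeneity. Lemma 6 with $\lambda=1/4$ gives a set $Q_1$ with

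$$\dim Q_1\le n-1,\qquad \Gamma(Q_1)\ge\Gamma(B)/(16\pi). \tag{15}$$

**Proof of (9).** Take $w_k=1$ and assume $\Gamma(B)>0$. Let $Q$ have positive dimension and $\Gamma(Q)>0$. Put $\lambda:=\Gamma(Q)/(4L)$, which is at most $1/4$ by (11), and $\delta:=\lambda\,\mathrm{diam}\,Q\le2\lambda$.

Since $h_N=0$, relation (12) with $a=0$ and $b=N$ gives $\sum e_k\ge\Gamma(Q)-\delta L\ge\Gamma(Q)/2$. By Lemma 6, some $Q'$ of smaller dimension satisfies

$$\Gamma(Q')\ge\Gamma(Q)^2/(16\pi L).$$

Starting from (15), we obtain sets $Q_1,Q_2,\dots$. The numbers $b_i:=\Gamma(Q_i)/(16\pi L)$ lie in $(0,1]$ and satisfy $b_{i+1}\ge b_i^2$. For some $i\le n$, the set $Q_i$ is a single point $u$. There the sum telescopes, so $\Gamma(Q_i)=h_0(u)\le R$. Consequently $b_1^{2^{n-1}}\le b_i\le R/L$. Since $\Gamma(B)\le(16\pi)^2Lb_1$, this proves (9). ∎

We turn to (10). Rescale so that $S_0=1$. Then $\|x^k\|\le S_k$ and $S_N\ge2$. Divide the indices into blocks

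$$\mathcal B_j:=\{k<N\mid 2^j\le S_k<2^{j+1}\}=\{a_j,\dots,a_{j+1}-1\},\qquad j=0,1,\dots$$

Here $a_j$ is the first index with $S_k\ge2^j$, or $N$ if there is none. For $k\in\mathcal B_j$, take $w_k:=2^{-j}\ge1/S_k$.

The number of nonempty blocks is at most $1+\log_2S_N\le J:=3\ln S_N$. A nonempty block $\mathcal B_j=\{a,\dots,b-1\}$ satisfies

$$\|x^{b-1}\|+\sum_{k=a}^{b-2}\ell_k\le3\cdot2^j . \tag{16}$$

In particular, $\Gamma(Q)\le3J$ by (11).

Given $Q$, call $k$ *active* if $\gamma_k(Q)>0$. For each active $k$, fix a maximizer $u^k$ of $\psi_k$ on $Q$. Then

$$h_k(u^k)=\langle u^k,x^k\rangle\le S_k,\qquad \gamma_k(Q)\le\langle u^k,x^k-x^i\rangle\quad(i>k). \tag{17}$$

Let $p$ be the first active index, and let $\mathcal B_{j_0}$ be its block.

**Lemma 7** *If $\dim Q\ge1$ and $\Gamma(Q)\ge32$, then some compact convex $Q'\subset Q$ of smaller dimension satisfies $\Gamma(Q')\ge\Gamma(Q)^2/(96\pi J)$.*

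**Proof.** Put $\lambda:=\Gamma(Q)/(24J)\le1/8$ and $\delta:=\lambda\,\mathrm{diam}\,Q$, and take $e_k$ from Lemma 5. Let $\mathcal B_{j_1}$ be the first block containing an active index $k$ with $\|u^k-u^p\|\ge\delta$. Set $j_1=\infty$ if there is none.

Let $j\ge j_1$. By (17), the nonnegative function $h_{a_{j+1}}$ is at most $2^{j_1+1}$ at both $u^p$ and $u^k$. Hence $W(h_{a_{j+1}})\le2^{j_1+1}$, and (12) and (16) give

$$\sum_{i\in\mathcal B_j}w_i\big(\gamma_i(Q)-e_i\big)\le2^{j_1+1-j}+3\delta .$$

Now let $j_0\le j<j_1$. Let $k_1<\dots<k_r$ be the active indices in $\mathcal B_j$, if there are any, and put $k_{r+1}:=N$. By (17),

$$\gamma_{k_s}(Q)\le\langle u^p,x^{k_s}-x^{k_{s+1}}\rangle+\delta\|x^{k_s}-x^{k_{s+1}}\| .$$

Sum over $s$, and use (16) and $\langle u^p,x^{k_1}\rangle\le h_p(u^p)\le2^{j_0+1}$. This gives

$$\sum_{i\in\mathcal B_j}w_i\gamma_i(Q)\le2^{j_0+1-j}+3\delta .$$

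Adding over the nonempty blocks, we obtain $\Gamma(Q)\le\sum w_ke_k+8+3\delta J$. Each of the last two terms is at most $\Gamma(Q)/4$. Thus $\sum w_ke_k\ge\Gamma(Q)/2$, and Lemma 6 completes the proof. ∎

The next lemma saves one squaring. It accounts for the difference between the exponents in (9) and (10).

**Lemma 8** *If $\dim Q\le1$, then $\Gamma(Q)\le92$.*

**Proof.** We may assume that some index is active. For $j\ge j_0$, let $I_j$ be the convex hull of the points $u^k$ with $k<a_{j+1}$ active. These are increasing subintervals of $Q$. Define

$$H_j:=2^{-j}h_{a_j},\qquad M_j:=\max_{I_j}H_j,\qquad A_j:=\int_{I_j}H_j,\qquad \eta_j:=|I_j|-|I_{j-1}| .$$

Here $|\cdot|$ denotes length, the integral is with respect to length, and $|I_{j_0-1}|=A_{j_0-1}=0$. Note that $H_{j+1}\le H_j/2$, that $H_j=0$ for large $j$, and that $\sum\eta_j\le2$.

Let $k\in\mathcal B_j$ be active. By (17), the maximum defining $h_{a_j}(u^k)$ is attained at some $x^i$ with $i\in\mathcal B_j$. Since $\|x^i\|\le2^{j+1}$,

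$$H_j(u^k)\le2,\qquad H_j(u^k)\le H_j(u)+2\|u^k-u\|\quad\text{for all }u .$$

For $j>j_0$, take $u$ to be the point of $I_{j-1}$ nearest to $u^k$. By the convexity of $H_j$, we obtain

$$M_{j_0}\le2,\qquad M_j\le M_{j-1}/2+2\eta_j\quad(j>j_0).$$

Hence $\sum M_j\le12$. We also have $A_j\le A_{j-1}/2+\eta_jM_j$. Taking square roots, summing, and applying the Cauchy–Schwarz inequality gives

$$\sum\sqrt{A_j}\le(1-2^{-1/2})^{-1}\sqrt{2\cdot12}<17 .$$

It now suffices to prove

$$\sum_{k\in\mathcal B_j}w_k\gamma_k(Q)\le4\sqrt{A_j}+2M_j \tag{18}$$

for each block with an active index. Note that $\gamma_k(Q)=\gamma_k(I_j)$ for $k\in\mathcal B_j$. If $I_j$ is a point, the left-hand side telescopes and is at most $M_j$.

Otherwise $A_j>0$. Apply Lemma 5 on $I_j$ with $\delta:=\min\{\sqrt{A_j},|I_j|\}$. Since $\delta e_k\le\int_{I_j}\psi_k$, we have $\sum_{k\in\mathcal B_j}w_ke_k\le A_j/\delta$. Also, $W(h_{a_{j+1}})\le2^jM_j$. By (12) and (16), the left-hand side of (18) is at most $A_j/\delta+M_j+3\delta$. As $A_j/\delta\le\max\{\sqrt{A_j},M_j\}$, this proves (18). ∎

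**Proof of (10).** Start from $Q_1$ in (15). As long as $\Gamma(Q_i)>92$, Lemma 8 shows that $\dim Q_i\ge2$, and Lemma 7 supplies $Q_{i+1}$. The process therefore stops at some $i\le n-1$ with $\Gamma(Q_i)\le92$.

The numbers $b_s:=\Gamma(Q_s)/(96\pi J)$ are at most one and satisfy $b_{s+1}\ge b_s^2$. Hence $b_1^{2^{n-2}}\le b_i\le1/J$, and

$$\sum_{k<N}\gamma_k/S_k\le\Gamma(B)\le16\pi\cdot96\pi J\,b_1\le1536\,\pi^2J^{1-2^{2-n}} .\qquad∎$$

**Corollary 9** *Let $n\ge2$ and $\alpha\in(0,1]$. Suppose that $\sum_{k<M}\gamma_k\ge\alpha\sum_{k<M}\ell_k$ for $M=1,\dots,N$. Then $L\le(C/\alpha)^{2^{n-1}}R$. If $x^0\neq x^N$, then also*

$$L\le\exp\Big(\tfrac13(C/\alpha)^{2^{n-2}}\Big)\|x^0-x^N\| .$$

**Proof.** The first bound follows from (9). The weights $1/S_k$ are nonincreasing, so summation by parts gives

$$\sum_{k<N}\frac{\gamma_k}{S_k}\ge\alpha\sum_{k<N}\frac{\ell_k}{S_k}\ge\alpha\ln\frac{S_N}{S_0}.$$

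Together with (10), this yields $3\ln(S_N/S_0)\le(4608\pi^2/\alpha)^{2^{n-2}}$. Finally, $4608\pi^2<C$ and $L\le S_N$. ∎

**Proof of Theorem 3, item 1.** Consider a run of Algorithm 2.1. The convex level set in (8) contains $X^*$ and all the iterates after $x^k$. Thus $\gamma_k\ge\alpha\ell_k$ for the sequence $x^0,\dots,x^N$, and Corollary 9 gives the bound on $\Lambda_n$.

Let $z$ be the projection of $x^0$ onto $X^*$, and let $Y:=(C/\alpha)^{2^{n-2}}$. The same inequalities hold for the sequence $x^0,\dots,x^N,z$, whose last step has $\gamma=\ell$. Its length is therefore at most $r:=e^{Y/3}d_0$. This bounds $D_n$ and $E_n$, and shows that $\|x^k-z\|\le r$ for $k\le N$.

Finally, let $F_k:=f(x^k)-f^*$ and assume $F_N>0$. By (7), the number $G_k:=F_{k+1}+\Delta_k$ satisfies $G_k\le F_k$ and $G_k\le r\|v^k\|$. Using (6), and reading $1/\infty$ as $0$, we get

$$\frac1{F_{k+1}}-\frac1{F_k}\ge\frac1{F_{k+1}}-\frac1{G_k}\ge\frac{\Delta_k}{G_k^2}\ge\frac{\alpha c_k}{2r^2}\qquad(k<N).$$

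Summation gives $K_n\le(2/\alpha)e^{2Y/3}\le e^Y$. ∎

## 4 Worst-case examples

We construct polygonal lines and fit convex functions to them.

**Definition 10** *An $\alpha$-chain is a sequence of points $x^k$, with a unit vector $u^k$ (its normal) assigned to each edge $[x^k,x^{k+1}]$, such that*

$$\langle u^k,x^k-x^{k+1}\rangle\ge\alpha\ell_k>0, \tag{19}$$

$$\langle u^k,x^j-x^{k+1}\rangle<0\quad(j\ge k+2), \tag{20}$$

$$\langle u^k,u^{k+1}\rangle>0. \tag{21}$$

The following construction is in the spirit of Afriat's theorem [1].

**Lemma 11** *Suppose that $x^0,\dots,x^N$ and their normals satisfy (19) and (20). Then there are a finite polyhedral convex function $f$, with unique minimizer $x^N$, and a run of Algorithm 2.1 for $f$ with $\sigma^2=1-\alpha$, $c_k=1$ and $\varepsilon_k=0$, that traverses each edge in an even number of equal steps. On the $k$-th edge, $f$ is affine and the subgradient used is $u^k$ times the step length.*

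**Proof.** Start from $f_N(x):=\|x-x^N\|_1$. For $k=N-1,\dots,0$, define

$$\phi_k(x):=f_{k+1}(x^{k+1})+m_k\ell_k\langle u^k,x-x^{k+1}\rangle,\qquad f_k:=\max\{f_{k+1},\phi_k\}.$$

By (19) and (20), the positive integer $m_k$ can be taken so large that $\phi_k(x^k)\ge f_{k+1}(x^k)$ and $\phi_k(x^j)\le f_{k+1}(x^j)$ for all $j>k$.

By convexity, $\phi_k\ge f_{k+1}$ on the $k$-th edge. On each later edge $f_{k+1}$ is affine, by induction, so $\phi_k\le f_{k+1}$ there. Consequently $f_0\ge\phi_k$ everywhere, with equality on the $k$-th edge. Also $f_0\ge f_N$ and $f_0(x^N)=0$.

Let $M:=2\prod m_k$ and $f:=f_0/M$. The vector $v:=(m_k\ell_k/M)u^k$ is a subgradient of $f$ at every point of the $k$-th edge. Divide that edge into $M/m_k$ equal steps. For each such step, from $x$ to $y$, we have $\|x-y\|=\|v\|$ and $\langle v,x-y\rangle\ge\alpha\|v\|^2$. This gives (5) with $c=1$ and $\varepsilon=0$. ∎

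Next we improve the parameter of a chain by adding small oscillations in new coordinates. The idea of replacing a curve by a nearby oscillating one is borrowed from the corrugations of Nash and Kuiper [13, 15].

A *template* is an infinite $\alpha_0$-chain $q^j=(s^j,y_j)\in R^p\times R$, $j\ge0$, with $q^0=0$ and the following properties:

- for some $T\ge1$ and $H>0$, we have $q^{j+T}=q^j-(0,H)$, and the normals $\nu^j$ have period $T$;
- every normal has a nonnegative last coordinate;
- $\nu^0=\nu^{T-1}=(0,1)$.

Its *stretch* $\Sigma$ is the length of one period divided by $H$. By (19) and (20) for $\nu^0$, we have $y_j<0$ for all $j\ge1$.

**Lemma 12** *Take a template as above, a finite $(\cos\theta)$-chain in $R^n$ with $0\le\theta<\pi/2$, and $\eta>0$. Then there is a finite $\alpha'$-chain in $R^n\times R^p$, with*

$$\alpha':=\alpha_0\left(1+4\Sigma^{-2}\tan^2\theta\right)^{-1/2},$$

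*that has the same endpoints, passes through the old vertices in order, and stays within $\eta$ of the old polygonal line.*

**Proof.** We identify $R^n$ with $R^n\times\{0\}$. Consider an old edge from $a$ to $b$, with normal $u$. Put

$$\rho:=\langle u,a-b\rangle>0,\qquad d:=b-a+\rho u,\qquad U(s,y):=(yu,s).$$

Then $U$ is a linear isometry, $d$ is orthogonal to its range, and $\|d\|\le\rho\tan\theta$.

For an integer $M\ge2$, put $\mu:=\rho/(MH)$. Replace the edge by the points

$$z^j:=a+\mu Uq^j+t_jd,\qquad j=0,\dots,MT,$$

with normals $U\nu^j$. Here $t_j=0$ for $j\le T$, and

$$t_{j+1}-t_j=\frac{\|q^{j+1}-q^j\|}{(M-1)\Sigma H}\qquad(j\ge T).$$

Thus $t_{MT}=1$, $z^0=a$ and $z^{MT}=b$.

We have $(t_{j+1}-t_j)\|d\|\le2\Sigma^{-1}\tan\theta\cdot\mu\|q^{j+1}-q^j\|$. Orthogonality then gives (19) with parameter $\alpha'$. Conditions (20) and (21) within one old edge are inherited from the template. The first and last new normals equal $u$, so (21) also holds where two old edges meet.

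It remains to check (20) across different old edges. Write

$$z^j=a+t_j(b-a)+\beta_ju+(0,\mu s^j),\qquad \beta_j:=\mu y_j+\rho t_j .$$

For $rT\le j\le(r+1)T$, we have $y_j=-rH+y_{j-rT}\le-rH$ and $r-1\le(M-1)t_j\le r$. Hence $z^j$ is within $O(1/M)$ of $[a,b]$, uniformly in $j$. Moreover,

$$\beta_j\le\rho t_j/M,\qquad\text{and}\qquad \beta_j<0\ \text{ if } t_j=0,\ j\ge1 . \tag{22}$$

Choose the numbers $M$ for the old edges successively, starting with the first. Suppose that the edges before $[a,b]$ have been treated. Take one of the finitely many new steps already constructed, with endpoint $z$ and normal $\nu$. Let it belong to the old edge with endpoint $b'$ and normal $u'$. We need $\langle\nu,z^j-z\rangle<0$ for all $j\ge1$. There are three cases.

- *The step is not the last one of its old edge.* Then $\langle\nu,b'-z\rangle<0$. The component of $\nu$ in $R^n$ is a nonnegative multiple of $u'$, so $\langle\nu,x-b'\rangle\le0$ on $[a,b]$. Thus $\langle\nu,x-z\rangle<0$ on this compact segment. The inequality persists at the points $z^j$ when $M$ is large.

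- *The step is the last one of an old edge that does not immediately precede $[a,b]$.* Then $\nu=u'$ and $z=b'$. By (20) for the old chain, $\langle\nu,x-z\rangle<0$ on $[a,b]$, and we conclude in the same way.

- *The step is the last one of the immediately preceding edge.* Then $\nu=u'$ and $z=a$, so
$$\langle\nu,z^j-z\rangle=t_j\langle u',b-a\rangle+\beta_j\langle u',u\rangle .$$
Here $\langle u',b-a\rangle<0$ and $0<\langle u',u\rangle\le1$. By (22), the right-hand side is negative for all $j\ge1$ when $M$ is large.

Taking each $M$ large enough also ensures the distance bound $\eta$. ∎

**Lemma 13** *The conclusions of Lemma 12 can be achieved in each of the following ways:*

1. *a $\rho$-chain in $R^n$, $0<\rho\le1$, is replaced by a $(\sqrt\rho/22)$-chain in $R^{n+1}$;*
2. *a $(\cos\theta)$-chain in $R^n$ is replaced by a $(\cos\theta')$-chain in $R^{n+100}$, where $\tan\theta'=\frac12\tan\theta$.*

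**Proof.** For the first item, fix an integer $m\ge1$ and consider the planar points

$$q(i,r):=\Big(i,\ -\frac{i^2+2r}{m}\Big),\qquad i=0,\dots,m,\quad r=0,1,\dots \tag{23}$$

Visit them row by row, with $i$ increasing when $r$ is even and decreasing when $r$ is odd. Give the edge leaving $q(i,r)$ the unit normal along $(2i/m,1)$. A direct computation shows that

$$\big\langle(2i/m,1),\ q(i,r)-q(i',r')\big\rangle=\frac{(i-i')^2+2(r'-r)}{m}.$$

For an edge within a row, this equals $1/m$ at the next vertex and is at least $2/m$ at all later ones. For an edge between rows, the corresponding values are $2/m$ and at least $3/m$. So (20) holds, and (21) is clear.

The edges within rows, and the vectors $(2i/m,1)$, have length at most $\sqrt5$. The other edges are vertical. Hence (19) holds with $\alpha_0=1/(5m)$. We have obtained a template with $T=2m+2$, $H=4/m$ and $\Sigma\ge m^2/2$.

Take $m:=\lceil2/\sqrt\rho\rceil\le3/\sqrt\rho$. If $\cos\theta=\rho$, then $2\Sigma^{-1}\tan\theta\le4/(\rho m^2)\le1$. Lemma 12 gives $\alpha'\ge1/(5\sqrt2\,m)\ge\sqrt\rho/22$.

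For the second item, let $\mathbf e_1,\dots,\mathbf e_{100}$ be the standard basis of $R^{100}$, and let $\bar{\mathbf e}$ be its average. Repeat periodically the $102$ steps

$$(0,-\tfrac15),\quad(\mathbf e_1-\bar{\mathbf e},-\tfrac15),\ \dots,\ (\mathbf e_{100}-\bar{\mathbf e},-\tfrac15),\quad(0,-\tfrac15).$$

Any two of them have inner product at least $\frac1{25}-\frac1{100}>0$. With each normal opposite to its step, they therefore form a template with $\alpha_0=1$. One period has length greater than $100$, and $H=102/5$. Thus $\Sigma>4$, and Lemma 12 applies. ∎

**Proof of Theorem 3, items 2 and 3.** Let $\alpha\le1/484$, and put

$$X:=(484\,\alpha)^{-2^{n-2}}\ge1,\qquad \rho_j:=(484\,\alpha)^{2^j}/484 .$$

Then $\rho_0=\alpha$ and $\sqrt{\rho_{j+1}}/22=\rho_j$. Set $\rho:=\rho_{n-2}=1/(484X)$. By $n-2$ applications of Lemma 13(1), any finite planar $\rho$-chain can be refined to an $\alpha$-chain in $R^n$. The refinement keeps the endpoints, passes through all the old vertices, and is arbitrarily close to the old line. We apply this to two planar chains.

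*The bound on $\Lambda_n$.* Take the first $m^2$ periods of (23), with $m:=\lfloor1/(5\rho)\rfloor\ge95X$. This is a $\rho$-chain of length at least $2m^3$ and diameter at most $\sqrt{26}\,m$. Refine it so that the diameter stays below $6m$, and apply Lemma 11. This gives $\Lambda_n\ge m^2/3\ge X^2$.

*The bounds on $D_n$, $E_n$ and $K_n$.* Let $m:=\lfloor1/(2\rho)\rfloor\ge241X$, and take

$$x^k:=2^k\Big(1,\frac{m-k}m\Big)\quad(0\le k\le m),\qquad x^{m+1}:=z:=(0,-1).$$

For $k<m$, use the unit normal along $\omega^k:=(-(m-k-1)/m,\ 1)$. For the last edge, use the unit normal along $x^m-z=(2^m,1)$. For $k<m$ and $j\le m$, we have

$$\langle\omega^k,x^j\rangle=\frac{2^j(k+1-j)}m,\qquad \langle\omega^k,z\rangle=-1,\qquad \|\omega^k\|\le\sqrt2,\qquad \ell_k\le2^k\sqrt2 .$$

Hence (19) holds with parameter $1/(2m)\ge\rho$, and (20) holds. Condition (21) is immediate.

Refine this chain. Then replace the part after the old vertex $x^m$ by the single edge $[x^m,z]$, with normal along $x^m-z$. Conditions (19) and (20) remain true, so Lemma 11 applies.

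In the resulting run, $X^*=\{z\}$ and $d_0=\sqrt5$, while $r:=\|x^m-z\|\ge2^m$. Thus $D_n$ and $E_n$ are at least $2^m/\sqrt5\ge e^X$.

Suppose that the last edge is traversed in $s$ steps. Its midpoint is an iterate with index at least $s/2$, and there $f-f^*=r^2/(2s)$. Therefore $K_n\ge r^2/20\ge e^X$. This proves item 2.

For item 3, perform the two refinements with parameter $1/968$ in dimension $n-n_0$, so that $X=2^{2^{n-n_0-2}}$. The resulting chains have $\tan\theta<2^{10}$. Apply Lemma 13(2) to each of them $n_0/100$ times. We obtain chains in $R^n$ with $\tan\theta\le\sigma$, and hence

$$\cos\theta\ge(1+\sigma^2)^{-1/2}\ge\sqrt{1-\sigma^2}\ge\alpha .$$

The rest of the argument is unchanged. ∎

**Remark 14** *The exponents in Theorem 4 are optimal for every $n\ge2$.* Suppose that $2^{1-n}$ in (9), or $2^{2-n}$ in (10), could be replaced by a larger number, even with a constant depending on $n$. The proof of Corollary 9 would then contradict item 2 of Theorem 3 as $\alpha\to0$.

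**Remark 15** *Item 3 of Theorem 3 also holds under the stricter test (3).* The chains built for that item have parameter $\alpha':=(1+\sigma^2)^{-1/2}>1/2$. Multiply the function of Lemma 11 by $\alpha'$. Each step then has $\|v\|=\alpha'\|x-y\|$, and so

$$\|v+y-x\|^2\le(1-\alpha'^2)\|y-x\|^2\le\sigma^2\|y-x\|^2 .$$

The iterates are unchanged, and the estimate for $K_n$ becomes $r^2/40\ge e^X$.

## 5 Variable metric and line search methods

Consider the exact variable metric proximal iteration

$$0\in\partial f(x^{k+1})+M_k(x^{k+1}-x^k), \tag{24}$$

where the matrices $M_k$ are symmetric with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. Analyses based on Fejér monotonicity impose a summability condition on the changes of the metric [5, 16]. Theorem 3 gives the worst case when no such condition is imposed.

**Corollary 16** *Let $n\ge2$ and $\kappa>1$. Define $\Lambda_n$, $D_n$, $E_n$ and $K_n$ for the iteration (24), with $c_k=1$. Then items 1–3 of Theorem 3 hold with $\alpha=1-\sigma^2=2\sqrt\kappa/(1+\kappa)$.*

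**Proof.** Put $d:=x^k-x^{k+1}$ and $v:=M_kd$. Each eigenvalue $\lambda$ of $M_k$ satisfies $2\lambda\ge\alpha(1+\lambda^2)$. Hence $2\langle v,d\rangle\ge\alpha(\|v\|^2+\|d\|^2)$. This is (5) with $c=1$ and $\varepsilon=0$, and the upper bounds follow.

Conversely, each step in Lemma 11 has $\|v\|=\|d\|$, and the angle $\varphi$ between $v$ and $d$ satisfies $\cos\varphi\ge\alpha$. Put $\tau:=\pi/4-\varphi/2$. In suitable orthonormal coordinates,

$$d=\|d\|(\cos\tau,\sin\tau,0,\dots,0),\qquad v=\|d\|(\sin\tau,\cos\tau,0,\dots,0).$$

Thus $v=Md$ for $M:=\mathrm{diag}(1/t,t,1,\dots,1)$, where $t:=\cot\tau\ge1$. Since $2t/(1+t^2)=\cos\varphi\ge\alpha$, we have $t\le\sqrt\kappa$. So the examples of Section 4 are runs of (24). ∎

In particular, for every $\kappa>1$, the worst-case growth of the distance to $X^*$ under (24) is triply exponential in $n$. For $\kappa=1$, the distance does not grow at all.

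Since Theorem 4 assumes nothing about individual steps, the accuracy requirement need only hold on average.

**Proposition 17** *Let $n\ge2$, and let $\{x^k\}$ be any sequence along which the objective of (1) is nonincreasing. Suppose that (8) holds with $\alpha$ replaced by numbers $\alpha_k\ge0$. Put $L_N:=\sum_{k<N}\ell_k$.*

1. *If $\sum_{k<N}\alpha_k\ell_k\ge\bar\alpha L_N$ for some $\bar\alpha\in(0,1]$ and all $N$, then the total length is at most $\exp((C/\bar\alpha)^{2^{n-2}})\,d_0$.*

2. *If the sequence is bounded and has infinite length, then*
$$\frac1{L_N}\sum_{k<N}\alpha_k\ell_k=O\big(L_N^{-2^{1-n}}\big).$$

**Proof.** As in Section 3, $\gamma_k\ge\alpha_k\ell_k$ for each initial segment of the sequence, with or without a minimizer appended. Item 2 follows from (9). Item 1 follows from Corollary 9 when $d_0>0$. If $d_0=0$, every iterate is a minimizer, so $\alpha_k\ell_k=0$ for all $k$, and hence $L_N=0$. ∎

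For Algorithm 2.1 with variable tolerances, Proposition 17 applies with $\alpha_k=1-\sigma_k^2$. Individual tolerances may approach one, provided that the length-weighted means of $\sigma_k^2$ stay bounded away from one.

It also applies to line search methods for a differentiable convex $f$. Suppose that $\nabla f(x^k)\neq0$, that the step makes an angle $\theta_k\le\pi/2$ with $-\nabla f(x^k)$, and that it satisfies the Armijo inequality with constant $\beta\in(0,1)$. Then every $w$ with $f(w)\le f(x^{k+1})$ satisfies

$$\beta\cos\theta_k\,\|\nabla f(x^k)\|\,\ell_k\le f(x^k)-f(w)\le\|\nabla f(x^k)\|\,\|x^k-w\| .$$

We may therefore take $\alpha_k=\beta\cos\theta_k$. A bounded Armijo sequence can thus fail to converge only if the length-weighted mean of $\cos\theta_k$ tends to zero, at least at the rate given in item 2.
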